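# A Short Proof of Asymptotic Normality for Generalized Kernel Regression with Dependent Size-Biased Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the central limit theorem of Chaubey, Laïb and Li for the perturbed gamma kernel regression estimator based on stationary ergodic size-biased data. We work under their assumptions, at a point where the sampling density is positive and the conditional moments are continuous. One lemma and the martingale central limit theorem give the limit law, centered at the conditional bias, in the interior and at the boundary together. Their boundary statement without the bias term follows. Their interior statement without the bias term, and their rate of consistency, are false under the printed assumptions, as we show by independent and dependent examples. We prove both under one additional local regularity condition. The first of the two also holds without that condition when the bandwidth satisfies $nv_n^3=O(1)$.

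## 1 Introduction

When a covariate is non-negative, a symmetric kernel places mass outside its support, and a gamma kernel is a natural substitute. A second difficulty arises when the pair of interest $(U,V)$, with density $f(u,y)$, can only be sampled through the weighted density

$$f_w(u,y)=\frac{\kappa(u)w(u,y)f(u,y)}{\mu},\qquad \mu=\mathbb E\big(\kappa(U)w(U,V)\big)<\infty. \tag{1.1}$$

Here $w$ and $\kappa$ are non-negative and $w$ is known. Length-biased sampling corresponds to $\kappa=1$ and $w(u,y)=y$.

Regression under such sampling was studied by Ahmad (1995), Sköld (1999) and Cristóbal and Alcalá (2000). Chaubey, Laïb and Sen (2010) treated a perturbed gamma kernel estimator for unweighted ergodic data. Chaubey, Laïb and Li (2011), cited below as CLL, extended it to model (1.1). Their main result, Theorem 2, asserts asymptotic normality (i) in the interior after subtraction of a conditional bias, (ii) in the interior without this subtraction, and (iii) at the origin.

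The proof in CLL passes through four lemmas and a proposition, and refers two steps to Chaubey *et al.* (2010). It uses Stirling's formula for the powers of the kernel, Burkholder's inequality, a derivative of the sampling density and a rate for a remainder term. The boundary needs a second pass through the argument. The closest later work we know is Rosa and Nogueira (2016), on another gamma kernel and unweighted data. It also relies on Stirling's formula and separates the interior from the boundary.

The proof below needs none of these steps. It rests on two observations. First, if $h$ is the standard deviation of the kernel $Q$, then $\sqrt{nh}$ is the right normalization at every point, the origin included. Second, the inequality $hQ\le1$ dominates every power of the kernel by the kernel itself. Consequently one lemma gives the limits of the denominator, the bias and the conditional variance, and the remainder is a tight sequence multiplied by one that tends to zero.

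We keep from CLL the martingale centering and the ratio decomposition, a scheme also found in Laïb and Louani (2010). The use of Jensen's inequality for the squared conditional means appears in Rosa and Nogueira (2016). Our Fourier treatment of the kernel is the standard device from local limit theorems (Feller, 1971, Chapter XV).

Parts (i) and (iii) are obtained in full, with the continuity convention of Section 2.1. **Part (ii) is false as printed, and so is Theorem 1 of CLL.** We prove both under an additional condition (A8), which is implied by the smoothness that the argument of CLL uses without assuming it. We also prove (ii) without (A8) when $nv_n^3$ is bounded.

Section 2 defines the estimator and lists the assumptions. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 contains the proofs.

## 2 Smooth Estimator of the Regression Function

Let $(X_i,Y_i)_{i\ge1}$ be a strictly stationary ergodic sequence in $[0,\infty)^2$ with marginal density (1.1), where $w>0$ wherever $f>0$. Write $f(u)$ and $f_w(u)$ for the densities of $U$ and $X_1$. For a Borel function $\phi$, the target is $m(u)=\mathbb E(\phi(V)\mid U=u)$, which is assumed bounded.

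Put $w_i=w(X_i,Y_i)$ and $\gamma(u)=\mathbb E(w(U,V)\mid U=u)$. From (1.1),

$$f_w(u)=\frac{\kappa(u)\gamma(u)f(u)}{\mu},\qquad f_w(y\mid u)=\frac{w(u,y)f(y\mid u)}{\gamma(u)}. \tag{2.1}$$

Hence $t(u):=\mathbb E(1/w_1\mid X_1=u)=1/\gamma(u)$ and $\mathbb E(\phi(Y_1)/w_1\mid X_1=u)=m(u)t(u)$.

Fix $x\ge0$ with $f_w(x)>0$; that is, $f(x)>0$ and $\kappa(x)>0$. Given positive sequences $v=v_n$ and $\epsilon=\epsilon_n$, let $Q=Q_n$ be the gamma density with shape $v^{-2}$ and scale $v^2(x+\epsilon)$. Its mean is $x+\epsilon$ and its standard deviation is

$$h=h_n=(x+\epsilon)v.$$

With $\Delta_i=Q(X_i)$, the estimator is

$$r_n(x)=\frac{r_{n,2}}{r_{n,1}},\qquad r_{n,j}=\frac1n\sum_{i=1}^n\frac{\phi(Y_i)^{j-1}\Delta_i}{w_i},\quad j=1,2. \tag{2.2}$$

### 2.1 Notation and assumptions

Let $\mathcal F_i=\sigma((X_k,Y_k):k\le i)$ and $\mathcal G_{i-1}=\mathcal F_{i-1}\vee\sigma(X_i)$. Let $f_{w,i}$ be the conditional density of $X_i$ given $\mathcal F_{i-1}$, and let $\|\cdot\|$ be the supremum norm. Set

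$$\bar f_n=\frac1n\sum_{i=1}^nf_{w,i},\qquad \zeta_i=\frac{\phi(Y_i)-m(x)}{w_i},\qquad g(u)=\mathbb E(\zeta_1^2\mid X_1=u).$$

Each of the following conditions is contained in the condition of CLL with the same label.

**(A1)** $v\to0$, $\epsilon\to0$ and $nv\epsilon\to\infty$.

**(A2)** $f_w$ and the $f_{w,i}$ are continuous on $[0,\infty)$ and vanish at infinity.

**(A3)** $\|\bar f_n-f_w\|\to0$ almost surely (a.s.).

**(A4)** The function $\tilde s(u)=\mathbb E(w_1^{-2}\mid X_1=u)$ is bounded.

**(A5)** Given $\mathcal G_{i-1}$, the variables $1/w_i$, $\phi(Y_i)/w_i$ and $\zeta_i^2$ have conditional means $t(X_i)$, $m(X_i)t(X_i)$ and $g(X_i)$.

**(A6)** For some $\delta>0$, the function $g_\delta(u)=\mathbb E(|\zeta_1|^{2+\delta}\mid X_1=u)$ is bounded.

**(A7)** The first two derivatives of $m$ exist and are bounded.

By Jensen's inequality, (A4) and (A6) make $t$ and $g$ bounded.

Throughout, **$m$, $t$ and $g$ are taken to be continuous at $x$**. CLL rely on this too, in their Lemma 4 and their display (5.16), although their list of assumptions does not fully spell it out. Some such convention is unavoidable, because the limiting variance involves the values at $x$ of functions that the law of the data determines only almost everywhere.

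The last condition is not in CLL and is used only where stated. Put

$$b_n=\max(v,\epsilon^{1/2}),\qquad p_n=t\bar f_n,\qquad \omega_n^2=\int_0^\infty Q(u)\big(p_n(u)-p_n(x)\big)^2du.$$

**(A8)** $m'(x)\,\omega_n=O_{\mathbb P}(b_n)$.

## 3 Main Results

Let $\bar r_{n,j}$ be obtained from $r_{n,j}$ by replacing the $i$th summand with its conditional expectation given $\mathcal F_{i-1}$. The conditional bias is

$$B_n=\frac{\bar r_{n,2}}{\bar r_{n,1}}-m(x).$$

### 3.1 Consistency with rate

**Theorem 1.** *Assume (A1)–(A7), and also (A8) if $x>0$. Then*

$$r_n(x)-m(x)=O_{\mathbb P}\big((nh)^{-1/2}+b_n^2\big).$$

*In particular, if*

$$\frac{nb_n^5}{\log\log n}\to0\quad\text{and}\quad\frac{b_n}{h\log\log n}\to0, \tag{3.1}$$

*then $\sqrt{nb_n/\log\log n}\,\big(r_n(x)-m(x)\big)\xrightarrow{\mathbb P}0$.*

The conditions (3.1) are two of the four bandwidth conditions in Theorem 1 of CLL.

### 3.2 Asymptotic Normality

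Define

$$\psi(x)=\mathbb E\left(\frac{(\phi(V)-m(x))^2}{w(U,V)}\,\Big|\,U=x\right),\qquad \tau^2(x)=\frac{\mu\,\psi(x)}{2\sqrt\pi\,\kappa(x)f(x)}.$$

**Theorem 2.** *Under (A1)–(A6), whether $x>0$ or $x=0$,*

$$\sqrt{nh}\,\big(r_n(x)-m(x)-B_n\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\tau^2(x)\big). \tag{3.2}$$

*Moreover, the following statements hold.*

*(i) If $x>0$, then $\sqrt{nv}\,\big(r_n(x)-m(x)-B_n\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\tau^2(x)/x\big)$.*

*(ii) Let $x>0$. Assume (A7) and*

$$\sqrt{nv}\,\max(v^2,\epsilon)\to0. \tag{3.3}$$

*If either (A8) holds or $nv^3=O(1)$, then $\sqrt{nv}\,\big(r_n(x)-m(x)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\tau^2(x)/x\big)$.*

*(iii) Let $x=0$. If (A7) holds and $nv\epsilon^3\to0$, then $\sqrt{nv\epsilon}\,\big(r_n(0)-m(0)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\tau^2(0)\big)$.*

**Remark 1.** The variances $\tau^2(x)/x$ and $\tau^2(0)$ are the $\sigma^2(x)$ and $\rho^2(0)$ of CLL, whose formula for $\rho^2(0)$ misprints $\psi(0)$ as $\phi(0)$. Parts (i) and (iii) ask less than CLL do. We need no derivative of $f_w$, we allow any $\delta>0$, and $nv\epsilon^3\to0$ follows from their condition $\sqrt{nv\epsilon}\max(v^2,\epsilon)\to0$.

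### 3.3 Asymptotic Bias

**Proposition 1.** *Under (A1)–(A7), almost surely $\omega_n\to0$ and*

$$B_n=O\big(\epsilon+h^2+|m'(x)|\,h\,\omega_n\big).$$

**Remark 2.** Condition (A8) is trivial when $m'(x)=0$. It also holds when $t$ and $f_w$ are Lipschitz and one of the following is true:

(a) the $f_{w,i}$ have a common Lipschitz constant;

(b) $\sup_u\mathbb E(\bar f_n(u)-f_w(u))^2=O(1/n)$.

Indeed, $u-x$ has norm $(h^2+\epsilon^2)^{1/2}=O(b_n)$ in $L^2(Q)$. The triangle inequality gives $\omega_n=O_{\mathbb P}(b_n)$ in case (a) and $\omega_n=O_{\mathbb P}(b_n+n^{-1/2})$ in case (b). Finally, $nb_n^2\ge nv\epsilon\to\infty$.

Smoothness of $t$ and of the $f_{w,i}$ is what the Taylor expansions after display (5.12) of CLL require. Condition (b) is hypothesis (H8) of Rosa and Nogueira (2016). Both (a) and (b) hold for independent data with $f_w$ Lipschitz.

## 4 Counterexamples

The two examples share the following data. Take $x=1$, $\kappa=1$, $m(u)=u/(1+u)$ and $\phi=I_{[2,\infty)}$. Fix $\beta\in(1/5,1/3)$, and let $v=n^{-\beta}$ and $\epsilon=v^2$. Choose $\alpha,D\in(0,1)$ so small that

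$$\lambda:=\tfrac12(1-D)-\beta\big(\tfrac32+\alpha\big)>0.$$

Put

$$f_0(u)=\sin^2(\pi u/2)\,I_{[0,2]}(u),\qquad R(u)=\tfrac12\,\mathrm{sgn}(u-1)\min(|u-1|,1)^\alpha.$$

By symmetry about $1$, the functions $f_0$ and $f_0(1\pm R)$ are probability densities.

The responses are $Y_i=\Theta_i+2J_i$, where $\Theta_i$ is uniform on $(0,1)$. Given all the $X_k$ and $\Theta_k$, the $J_i$ are independent Bernoulli variables with means $m(X_i)$. Thus $\phi(Y_i)=J_i$.

### 4.1 The i.i.d. case

Let the $X_i$ and $\Theta_i$ all be independent, with $X_i$ of density $f_0$. Take $w(u,y)=1/(1+R(u))$ and $f(u,y)=(1+R(u))f_w(u,y)$. Then (1.1) holds with $\mu=1$, and $t=1+R$.

### 4.2 The dependent case

Take $w=1$, so that there is no size bias. Let $(\Lambda_i)_{i\ge0}$ be a stationary standard Gaussian sequence with covariance $(1+|k|)^{-D}$, which is positive definite by Pólya's criterion. Set $\Theta_i=\Phi(\Lambda_i)$, where $\Phi$ is the standard normal distribution function, and $S_i=\mathrm{sgn}\,\Lambda_{i-1}$. Given the Gaussian sequence, let the $X_i$ be independent with densities $f_0(1+S_iR)$.

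**Proposition 2.** *Both examples satisfy all the hypotheses of Theorems 1 and 2(ii) of CLL, as well as the continuity convention of Section 2.1. In both,*

$$n^{-\lambda/2}\sqrt{nv}\,|r_n(1)-m(1)|\xrightarrow{\mathbb P}\infty.$$

*The conclusions of those two statements therefore fail.*

Condition (3.3) forces $\beta>1/5$ for a bandwidth $v=n^{-\beta}$. Under the printed assumptions, part (ii) is thus valid for $\beta\ge1/3$, by Theorem 2, and can fail for every other admissible $\beta$.

## 5 Proofs

Integrals involving $Q$ are over $(0,\infty)$, and $n$ is large enough that $v^2\le1/2$. Note that (A1) gives $h\to0$ and $nh\to\infty$.

We use the martingale central limit theorem in Lyapunov form (Hall and Heyde, 1980, Corollary 3.1). *Let $\xi_{ni}$, $i\le n$, be square integrable martingale differences for $(\mathcal F_i)$. If $\sum_i\mathbb E(\xi_{ni}^2\mid\mathcal F_{i-1})$ tends in probability to a constant $s^2$, and $\sum_i\mathbb E|\xi_{ni}|^p\to0$ for some $p>2$, then $\sum_i\xi_{ni}\xrightarrow{\mathcal D}\mathcal N(0,s^2)$.*

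For a bounded Borel function $H$ and $k=1,2$, write

$$L_k(H):=\frac{h^{k-1}}n\sum_{i=1}^n\mathbb E\big(\Delta_i^kH(X_i)\mid\mathcal F_{i-1}\big)=h^{k-1}\int Q^kH\bar f_n .$$

**Lemma 1.** *Assume (A1)–(A3). Then $hQ\le1$. If $H$ is bounded and continuous at $x$, then*

$$L_k(H)\to c_kH(x)f_w(x)\quad\text{a.s.},\qquad c_1=1,\quad c_2=\frac1{2\sqrt\pi}.$$

**Proof of Lemma 1.** The density $z\mapsto hQ(hz)$ has characteristic function $(1-\mathrm ivs)^{-1/v^2}$, of modulus $\chi(s)=(1+v^2s^2)^{-1/(2v^2)}$. We have $\chi(s)\to e^{-s^2/2}$, and $\chi(s)\le(1+s^2/2)^{-1}$ by Bernoulli's inequality. Fourier inversion, Plancherel's identity and dominated convergence give

$$hQ\le\frac1{2\pi}\int_{\mathbb R}\chi\le\frac1{\sqrt2},\qquad h\int Q^2=\frac1{2\pi}\int_{\mathbb R}\chi^2\to c_2 .$$

In particular $h^{k-1}Q^k\le Q$, so

$$\Big|L_k(H)-H(x)f_w(x)\,h^{k-1}\!\int Q^k\Big|\le\|H\|\,\|\bar f_n-f_w\|+\int Q\,\big|Hf_w-H(x)f_w(x)\big|.$$

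The first term on the right tends to zero by (A3). So does the second, by Chebyshev's inequality: $Q$ has mean tending to $x$ and variance tending to zero, while $Hf_w$ is bounded and continuous at $x$. $\square$

**Proof of (3.2) and Theorem 2(i).** Put

$$\eta_i=\sqrt{h/n}\,\Delta_i\zeta_i,\qquad \xi_i=\eta_i-\mathbb E(\eta_i\mid\mathcal F_{i-1}),\qquad T_n=\sqrt{nh}\,(r_{n,1}-\bar r_{n,1}).$$

Since $\bar r_{n,2}=(m(x)+B_n)\bar r_{n,1}$, we have the identity

$$r_{n,1}\sqrt{nh}\,\big(r_n(x)-m(x)-B_n\big)=\sum_{i=1}^n\xi_i-B_nT_n. \tag{5.1}$$

*The denominator and the remainder.* Let $d=(m-m(x))t$. This function is bounded, continuous at $x$ and zero at $x$. By (A5), $\mathbb E(\zeta_i\mid\mathcal G_{i-1})=d(X_i)$. Conditioning first on $\mathcal G_{i-1}$ and applying Lemma 1, we get

$$\bar r_{n,1}=L_1(t)\to t(x)f_w(x)>0,\qquad B_n=\frac{L_1(d)}{L_1(t)}\to0\qquad\text{a.s.} \tag{5.2}$$

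Martingale differences are orthogonal, so $\mathbb ET_n^2\le h\int Q^2\tilde sf_w\le\|\tilde sf_w\|$. Hence $B_nT_n\to0$ and $r_{n,1}\to t(x)f_w(x)$ in probability.

*The martingale.* By (A5), $\sum_i\mathbb E(\eta_i^2\mid\mathcal F_{i-1})=L_2(g)$. By (A5) and Jensen's inequality, $\sum_i\big(\mathbb E(\eta_i\mid\mathcal F_{i-1})\big)^2\le L_2(d^2)$. Therefore

$$L_2(g-d^2)\le\sum_{i=1}^n\mathbb E(\xi_i^2\mid\mathcal F_{i-1})\le L_2(g),$$

and both bounds tend to $c_2g(x)f_w(x)$ by Lemma 1. For $p=2+\delta$, the inequality $Q^p\le h^{1-p}Q$ gives

$$\sum_{i=1}^n\mathbb E|\xi_i|^p\le2^pn\Big(\frac hn\Big)^{p/2}\int Q^pg_\delta f_w\le2^p\|g_\delta f_w\|\,(nh)^{-\delta/2}\to0 .$$

Thus $\sum_i\xi_i\xrightarrow{\mathcal D}\mathcal N(0,c_2g(x)f_w(x))$.

By (5.1) and Slutsky's lemma, the left side of (3.2) is asymptotically centered normal with variance $c_2g(x)/(t(x)^2f_w(x))$. This equals $\tau^2(x)$, because (2.1) gives $g(x)=\psi(x)/\gamma(x)$, $t=1/\gamma$ and $f_w=\kappa\gamma f/\mu$. Part (i) follows from $h/v\to x$. $\square$

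**Proof of Proposition 1.** Almost surely, $p_n$ converges uniformly to $tf_w$, which is bounded and continuous at $x$. Since $Q$ concentrates at $x$, it follows that $\omega_n\to0$.

We have $\int Q\,(u-x)\,du=\epsilon$ and $\int Q\,(u-x)^2du=h^2+\epsilon^2$. So (5.2) and Taylor's formula give

$$\bar r_{n,1}B_n=\int Q\,(m-m(x))\,p_n=m'(x)\Big\{\epsilon\,p_n(x)+\int Q\,(u-x)\big(p_n-p_n(x)\big)du\Big\}+O(h^2+\epsilon^2).$$

By the Cauchy–Schwarz inequality, the last integral is at most $(h+\epsilon)\omega_n$ in absolute value. Dividing by $\bar r_{n,1}$, which has a positive limit, proves the result. $\square$

**Proof of Theorem 2(ii), (iii) and Theorem 1.** If $x=0$, then $h=\epsilon v$, and Proposition 1 gives $B_n=O(\epsilon)$ a.s. With (3.2), this proves (iii).

If $x>0$, then $h=O(v)$. Under (A8), Proposition 1 gives $B_n=O_{\mathbb P}(b_n^2)$, so $\sqrt{nv}\,B_n\xrightarrow{\mathbb P}0$ by (3.3). If instead $nv^3=O(1)$, it gives

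$$\sqrt{nv}\,B_n=O\big(\sqrt{nv}\,b_n^2+\sqrt{nv^3}\,\omega_n\big)\to0\quad\text{a.s.}$$

In either case (ii) follows from (i).

Under the assumptions of Theorem 1, we have just seen that $B_n=O_{\mathbb P}(b_n^2)$. Together with (3.2), this is the stated rate. Multiplying the rate by $\sqrt{nb_n/\log\log n}$ gives the square roots of the two quantities in (3.1). $\square$

**Proof of Proposition 2.** *The hypotheses.* The first process is i.i.d. The second is a stationary function of a mixing Gaussian sequence and an independent i.i.d. sequence, so it is stationary and ergodic.

In the second example $Y_{i-1}$ determines $\Lambda_{i-1}$. Hence $f_{w,i}=f_0(1+S_iR)$ for $i\ge2$, while $f_{w,1}=f_w=f_0$. In both examples, then,

$$p_n=f_0(1+A_nR),$$

with $A_n=1$ in the first and $A_n=n^{-1}\sum_{i=2}^nS_i$ in the second. Condition (A3) is trivial in the first example and follows from the ergodic theorem in the second.

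The weight is a continuous function of $u$ alone, bounded above and away from zero. Given $\mathcal G_{i-1}$, the variable $\phi(Y_i)$ is Bernoulli with mean $m(X_i)$. This yields all parts of conditions (A4)–(A6) of CLL, for every $\delta$, with bounded continuous conditional moments. The functions $f_0'$, $m'$ and $m''$ are bounded.

Finally, $b_n=v\sim h$, $nv\epsilon=nv^3\to\infty$ and $nv^5\to0$. These give (A1), (3.1) and (3.3). They also give the two remaining bandwidth conditions of CLL, which here read $v^{3/2}/\sqrt{n\log\log n}\to0$ and $nv/\log\log n\to\infty$.

*The bias.* By (5.2), $\bar r_{n,1}\to1$ and

$$\bar r_{n,1}B_n=\int Q\,(m-m(1))f_0+A_n\int Q\,(m-m(1))Rf_0 .$$

The first integral is $O(v^2)$, since $(m(u)-m(1))f_0(u)=\tfrac14(u-1)+O((u-1)^2)$.

In the second integral, $(m-m(1))Rf_0$ is non-negative everywhere. On $[1+v,1+2v]$ it is at least a positive constant times $v^{1+\alpha}$. The $Q$-mass of this interval tends to $\Phi(2)-\Phi(1)$, by the normal approximation to the gamma law. Hence, for some $c>0$, almost surely for large $n$,

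$$\sqrt{nv}\,|B_n|\ge c\,n^{\lambda}\cdot n^{D/2}|A_n|-o(1). \tag{5.3}$$

We now use a theorem of Taqqu (1975). *Let $(\Lambda_i)$ be stationary standard Gaussian with covariance asymptotic to $k^{-D}$, $0<D<1$. If $\mathbb EH(\Lambda_0)=0$, $\mathbb EH(\Lambda_0)^2<\infty$ and $\mathbb E\Lambda_0H(\Lambda_0)\ne0$, then $n^{D/2-1}\sum_{i\le n}H(\Lambda_i)$ has a non-degenerate normal limit.*

With $H=\mathrm{sgn}$, this shows that $n^{\lambda/2}\cdot n^{D/2}|A_n|\xrightarrow{\mathbb P}\infty$ in the second example. The same is obvious in the first. By (5.3), $n^{-\lambda/2}\sqrt{nv}\,|B_n|\xrightarrow{\mathbb P}\infty$. Since $\sqrt{nv}\,(r_n(1)-m(1)-B_n)$ is tight by Theorem 2(i), the proposition follows. $\square$
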